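# Convergence of Empirical Learning Problems by a Single Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mémoli, Vose, and Williamson proved that a supervised learning problem satisfying four conditions is the almost sure limit, in the *Risk distance*, of its empirical problems. We give a short proof directly from the definition of the distance. We place the observations on the real line, couple the true and empirical laws by their quantiles, and match each predictor with itself. The argument uses no auxiliary problems and no previously established property of the Risk distance, not even the triangle inequality. It also removes two of the four conditions: the response space need not be compact, and the loss need not be continuous or bounded.

**Keywords:** supervised learning, Risk distance, optimal transport, quantile coupling, Glivenko–Cantelli class

## 1 Introduction

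A learner almost never sees the law that generates its data. It sees a sample, and so works on an *empirical problem* in which the law has been replaced by an empirical measure. The Risk distance of Mémoli, Vose, and Williamson (2025) measures the cost of this replacement. Their study of its geometry culminates in the theorem *Convergence of the Empirical Problem* (their Section 5.4), which they single out as the main result of that study. It gives conditions under which the cost tends to zero almost surely.

The published proof passes through classification problems and draws on much of the surrounding theory. This raises two questions.

- **Question 1:** Can one simply write down an alignment of the true and empirical problems whose distortion tends to zero?
- **Question 2:** Which hypotheses remain necessary once the passage through classification problems is gone?

### 1.1 Overview of our approach

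An alignment consists of a correspondence between predictors and a coupling between laws. For the correspondence we take the diagonal. To choose the coupling, observe that the Risk distance depends only on the measurable structure of the space of observations. We may therefore regard that space as a subset of $\mathbb R$ and match equal quantiles.

Under this coupling, the distortion of the indicator of a half-line is exactly the difference between its true and empirical probabilities, which tends to zero by the law of large numbers. Step functions carry this conclusion to the loss of any one predictor, and a finite net makes it uniform over predictors.

### 1.2 Previous approaches

- **The original proof.** The only earlier proof we know is that of Mémoli et al. (2025, Appendix A.3). It makes the predictor set finite, then the response space, then the input space, and repeats these reductions for the empirical problem. This produces six auxiliary problems and seven distances to estimate. It also relies on three results established separately:
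  1. the triangle inequality for the Risk distance, proved by gluing;
  2. the density of classification problems, in a form uniform over all joint laws;
  3. stability of the Risk distance in total variation.

  We keep from that proof the finite net of predictors and the use of the Glivenko–Cantelli hypothesis to control the net on the sample. We need neither the auxiliary problems nor the three results.
- **Couplings and integrable functions.** The quantile coupling is classical (Villani, 2003, Section 2.2). Our Lemma 5 is, in substance, the device behind the strong law of van Zwet (1980) for linear functions of order statistics. We prove it in full and claim no novelty for it. Comparing a function on a sample with a function on the underlying space through a coupling is also the idea of the $TL^p$ distance of García Trillos and Slepčev (2016).

### 1.3 Our contributions

Section 3.2 answers Question 1 with a coupling that does not depend on the loss, the predictors, or the desired accuracy. That section contains the entire proof of the convergence theorem, in the stronger form stated as Theorem 4. Section 3.3, on which the proof does not depend, addresses Question 2. For problems of bounded risk, the Glivenko–Cantelli hypothesis alone is necessary and sufficient for our alignment to succeed.

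## 2 Background

### 2.1 Problems and the Risk Distance

We use the definitions of Mémoli et al. (2025).

**Definition 1.** A *problem* is a tuple $P=(X,Y,\eta,\ell,H)$. Here $X$ and $Y$ are Polish spaces, $\eta$ is a Borel probability measure on $Z:=X\times Y$, the loss $\ell:Y\times Y\to\mathbb R_{\ge0}$ is measurable, and $H$ is a set of measurable maps $X\to Y$. For each $h\in H$, the function $\ell_h(x,y):=\ell(h(x),y)$ must be $\eta$-integrable.

**Definition 2.** The *Risk distance* between problems $P$ and $P'$ is

$$
d_{\mathrm R}(P,P'):=\inf_{R,\gamma}\ \sup_{(h,h')\in R}\int\big|\ell_h(z)-\ell'_{h'}(z')\big|\,\gamma(dz\times dz').
$$

The infimum runs over *correspondences* $R$, the subsets of $H\times H'$ projecting onto both factors, and *couplings* $\gamma$, the probability measures on $Z\times Z'$ with marginals $\eta$ and $\eta'$.

### 2.2 Empirical Problems

**Definition 3.** Let $z_1,z_2,\dots$ be independent with law $\eta$, and put $\eta_n:=\frac1n\sum_{i=1}^n\delta_{z_i}$. The *$n$th empirical problem* is $P_n:=(X,Y,\eta_n,\ell,H)$.

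We abbreviate

$$
\|f\|:=\int|f|\,d\eta,\qquad \|f\|_n:=\int|f|\,d\eta_n,
$$

and equip $H$ with the pseudometric $d_{\ell,\eta}(h,h'):=\|\ell_h-\ell_{h'}\|$. We also set

$$
\Delta_n:=\sup_{h,h'\in H}\Big|\,\|\ell_h-\ell_{h'}\|_n-\|\ell_h-\ell_{h'}\|\,\Big|.
$$

By definition, $\{|\ell_h-\ell_{h'}|\}_{h,h'\in H}$ is a *Glivenko–Cantelli class* for $\eta$ when $\Delta_n\to0$ almost surely. Throughout, "almost surely" means outside a null set, so the suprema need not be measurable.

### 2.3 Two Facts from Measure Theory

Besides the strong law of large numbers for integrable real random variables, the proof uses two textbook facts.

- **(A)** Every Polish space admits a bijection onto a Borel subset of $\mathbb R$ that is Borel measurable in both directions (Kechris, 1995, Theorem 15.6).
- **(B)** For every Borel probability measure $\eta$ on $\mathbb R$, the *step functions*, meaning finite linear combinations of indicators $1_{(-\infty,t]}$, are dense in $L^1(\eta)$. Indeed, compactly supported continuous functions are dense (Folland, 1999, Theorem 2.26), and each is a uniform limit of step functions.

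## 3 Convergence of Empirical Problems

### 3.1 The Convergence Theorem

Mémoli et al. prove that $d_{\mathrm R}(P,P_n)\to0$ almost surely under the following conditions:

1. compactness of $(H,d_{\ell,\eta})$;
2. compactness of $Y$;
3. continuity of $\ell$;
4. almost sure convergence of $\Delta_n$ to $0$.

Since compact spaces are totally bounded, their theorem is contained in the following one.

**Theorem 4 (Convergence of the Empirical Problem).** *Let $P$ be a problem such that $(H,d_{\ell,\eta})$ is totally bounded and $\Delta_n\to0$ almost surely. Then $d_{\mathrm R}(P,P_n)\to0$ almost surely.*

### 3.2 The Quantile Coupling

Use (A) to identify $Z$ with a Borel subset of $\mathbb R$, and extend each $\ell_h$ by zero outside $Z$. Let $F$ and $F_n$ be the distribution functions of $\eta$ and $\eta_n$. For $u\in(0,1)$, define

$$
q(u):=\min\{t: F(t)\ge u\},\qquad q_n(u):=\min\{t: F_n(t)\ge u\}.
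$$

Then $q(u)\le t$ if and only if $u\le F(t)$, so $q$ pushes Lebesgue measure on $(0,1)$ forward to $\eta$. The same holds for $q_n$, $F_n$, and $\eta_n$. The joint law of $(q,q_n)$ is thus a coupling of $\eta$ and $\eta_n$, necessarily concentrated on $Z\times Z$.

On $\eta$-integrable Borel functions $f:\mathbb R\to\mathbb R$, define the seminorm

$$
D_n(f):=\int_0^1\big|f(q(u))-f(q_n(u))\big|\,du.
$$

Choosing this coupling and the diagonal correspondence in Definition 2 gives

$$
d_{\mathrm R}(P,P_n)\le\sup_{h\in H}D_n(\ell_h).\tag{1}
$$

Since $q$ and $q_n$ have laws $\eta$ and $\eta_n$, we also have

$$
D_n(f)\le D_n(g)+D_n(f-g)\le D_n(g)+\|f-g\|+\|f-g\|_n.\tag{2}
$$

We apply (2) twice, first to treat one function and then to treat all predictors together.

**Lemma 5.** *For each $\eta$-integrable Borel function $f$, we have $D_n(f)\to0$ almost surely.*

**Proof.** For fixed $t$, the strong law gives

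$$
D_n\big(1_{(-\infty,t]}\big)=\int_0^1\big|1_{u\le F(t)}-1_{u\le F_n(t)}\big|\,du=|F(t)-F_n(t)|\xrightarrow{\text{a.s.}}0.\tag{3}
$$

As $D_n$ is a seminorm, $D_n(g)\to0$ almost surely for each step function $g$. Given an integer $k\ge1$, use (B) to choose such a $g$ with $\|f-g\|\le1/k$. By the strong law, $\|f-g\|_n\to\|f-g\|$ almost surely. Hence (2) gives $\limsup_nD_n(f)\le2/k$ almost surely. Intersect these events over $k$. ∎

**Proof (Theorem 4).** Given an integer $k\ge1$, choose a finite $1/k$-net $N\subseteq H$. Every $h\in H$ has some $h'\in N$ with $\|\ell_h-\ell_{h'}\|\le1/k$, and therefore with $\|\ell_h-\ell_{h'}\|_n\le1/k+\Delta_n$. By (2),

$$
\sup_{h\in H}D_n(\ell_h)\le\max_{h'\in N}D_n(\ell_{h'})+\frac2k+\Delta_n.
$$

Almost surely, the finite maximum tends to zero by Lemma 5, and $\Delta_n$ tends to zero by hypothesis. Intersecting over $k$ shows that $\sup_hD_n(\ell_h)\to0$ almost surely. Now apply (1). ∎

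### 3.3 The Role of the Hypotheses

Conditions 2 and 3 never entered the proof. Condition 1 can also be weakened, to a bound on the risks $\|\ell_h\|$.

**Proposition 6.** *Suppose $\sup_{h\in H}\|\ell_h\|<\infty$. Then $\sup_hD_n(\ell_h)\to0$ almost surely if and only if Condition 4 holds. In particular, Condition 4 implies that $d_{\mathrm R}(P,P_n)\to0$ almost surely.*

We prove this in Appendix A. The risks are bounded under Condition 1, and also under Conditions 2 and 3 together. So in the original theorem one may delete either Condition 1 or both of Conditions 2 and 3.

The next example has a noncompact response space and an unbounded loss.

**Example 7 (Least squares).** Take $X=\mathbb R^m$, $Y=\mathbb R$, the squared loss, and any $\eta$ with finite second moments. Let $H$ consist of the affine maps $h_\theta$ whose coefficient vector $\theta$ lies in a bounded set $\Theta$. For a constant $C$ depending on $\Theta$, the integrable function $w(x,y):=C(1+|x|^2+y^2)$ satisfies

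$$
|\ell_{h_\theta}-\ell_{h_{\theta'}}|\le|\theta-\theta'|\,w.
$$

Hence $H$ is totally bounded. Moving $\theta$ and $\theta'$ to their nearest points in a finite $\varepsilon$-net of $\Theta$ changes the expression defining $\Delta_n$ by at most $2\varepsilon(\|w\|+\|w\|_n)$. The strong law then gives $\limsup_n\Delta_n\le4\varepsilon\|w\|$ almost surely. Thus Condition 4 holds and Theorem 4 applies.

Because the coupling is explicit, it can also supply a rate. Mémoli et al. ask for such rates at the end of their Section 5.4.

**Example 8 (Interval classifiers).** Take $X=\mathbb R$, $Y=\{0,1\}$, the 0-1 loss, and any $\eta$. Let $H$ consist of the indicators of unions of at most $r$ disjoint bounded intervals $(a,b]$. Embed $Z$ in $\mathbb R$ by $(x,y)\mapsto\arctan x+4y$. On $Z$, the function

$$
\ell_h(x,y)=1-1_{y=0}+h(x)1_{y=0}-h(x)1_{y=1}
$$

is then a constant plus a signed sum of at most $4r+1$ indicators $1_{(-\infty,t]}$. The seminorm $D_n$ depends only on values on $Z$ and vanishes on constants, so (1) and the identity in (3) give

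$$
d_{\mathrm R}(P,P_n)\le(4r+1)\sup_t|F(t)-F_n(t)|.
$$

The supremum exceeds $s>0$ with probability at most $2e^{-2ns^2}$ (Massart, 1990). Therefore, for $\delta\in(0,1)$, on an event of probability at least $1-\delta$,

$$
d_{\mathrm R}(P,P_n)\le(4r+1)\sqrt{\frac{\ln(2/\delta)}{2n}}.
$$

## 4 Discussion

In the original proof, compactness of $Y$ and continuity of $\ell$ make it possible to discretize the response space. The convergence itself concerns only the integrable functions $\ell_h$, and one sequence of couplings serves every loss and predictor set covered by Theorem 4.

The choice of embedding in (A) is irrelevant to convergence, but Example 8 shows that a suitable choice can give a rate. We do not obtain rates in general. For inputs of higher dimension, it would be interesting to know when some ordering of the observations gives the correct rate, and when the coupling must use more of their geometry.

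## Appendix A. Relegated Proofs

**Proof (Proposition 6).** Write $M:=\sup_h\|\ell_h\|$ and assume Condition 4. Given $\varepsilon>0$, fix one realization of the sample and one $n$ for which $\Delta_n\le\varepsilon$. Then $\|\ell_h-\ell_{h'}\|_n\le2M+\varepsilon$ for all $h,h'\in H$. The vectors $(\ell_h(z_1),\dots,\ell_h(z_n))$ therefore form a bounded, and hence totally bounded, subset of $\mathbb R^n$.

It follows that $H$ has a finite $\varepsilon$-net for the pseudometric $\|\ell_h-\ell_{h'}\|_n$. Since $\Delta_n\le\varepsilon$, this is a $2\varepsilon$-net for $d_{\ell,\eta}$. So $(H,d_{\ell,\eta})$ is totally bounded, and the proof of Theorem 4 shows that $\sup_hD_n(\ell_h)\to0$ almost surely.

Conversely, the reverse triangle inequality in $L^1(0,1)$ gives $\big|\|f\|_n-\|f\|\big|\le D_n(f)$. Taking $f=\ell_h-\ell_{h'}$ yields $\Delta_n\le2\sup_hD_n(\ell_h)$, which proves the other implication. The final assertion follows from (1). ∎
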